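# Entropic regularization of optimal transport problems with overlapping marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transport problem regularized by the entropy with respect to Lebesgue measure is solvable exactly when its two marginals lie in $L\log L$. We ask what becomes of this criterion when the prescribed marginals share variables, and show that it survives only for acyclic overlap patterns, even under a Slater condition. We then study pairwise marginals that satisfy this condition and are prescribed on a connected graph with a cycle. Let $\kappa=3$ if the graph contains a triangle and $\kappa=2$ otherwise, and let $\Delta$ be its maximal degree. The $L^q$-regularized problem is solvable for all such marginals in $L^p$ if and only if $p\ge\max\{\kappa,1+\Delta(q-1)\}$. The entropic problem is solvable for all such marginals in $L^\kappa$. It is solvable for all such marginals in $L\log^sL$ if and only if the removal lemma for the graph holds with a bound $\exp(O(\log^s(1/\eta)))$, which is false for $s<2$.

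## 1 Introduction

In the Kantorovich problem, a linear cost is minimized over all probability measures on a product space that have prescribed marginals. Minimizers are typically singular, and a common remedy is to penalize the entropy of the plan with respect to Lebesgue measure. Clason, Lorenz, Mahler, and Wirth [5, Thm. 3.3] determined when this is possible: for two marginals on compact sets, the penalized problem has a solution precisely when both belong to $L\log L$. Necessity follows from Jensen's inequality, and sufficiency from testing with the product of the marginals.

No product plan is available when the marginals overlap, for instance when the three two-dimensional marginals of a measure on a cube are prescribed. Such constraints occur in maximum entropy estimation and in multistochastic transport. We ask how much integrability of the marginals is then needed for the regularized problem to be solvable.

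**Notation and problem statement.** Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $k\ge1$ edges, and maximal degree $\Delta$. Put $\kappa=3$ if $G$ contains a triangle and $\kappa=2$ otherwise. Let $\Omega=[0,1]^V$, and let $\mathcal L$ be Lebesgue measure. Constants $C$ depend only on $G$ and may change from line to line. Further dependences are shown by subscripts.

For a finite signed measure $\sigma$ on $\Omega$ and $I\subset V$, we write $\sigma_I$ for its marginal in the variables $x_I=(x_v)_{v\in I}$, so that $\sigma_\emptyset=\sigma(\Omega)$. Absolutely continuous measures are identified with their densities, and functions of $x_I$ are also regarded as functions on $\Omega$. We write $\sigma\simeq\tau$ if $\sigma_e=\tau_e$ for all $e\in E$. The class $L\log^sL$ is defined by $\int|f|(\log^+|f|)^s<\infty$.

Given probability measures $\mu=(\mu_e)_{e\in E}$, let $\Pi(\mu)$ be the set of *plans*, i.e., probability measures $\pi$ on $\Omega$ with $\pi_e=\mu_e$ for all $e$. For continuous $c$, $\gamma>0$, and $1<q<\infty$, we consider

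$$\inf_{\pi\in\Pi(\mu)}\int_\Omega c\,\mathrm d\pi+\gamma\int_\Omega\pi(\log\pi-1)\,\mathrm dx \tag{P}$$

and

$$\inf_{\pi\in\Pi(\mu)}\int_\Omega c\,\mathrm d\pi+\gamma\int_\Omega\pi^q\,\mathrm dx. \tag{P$_q$}$$

Both objectives are $+\infty$ on plans without a density. A problem is *solvable* if it has a minimizer of finite value.

Feasibility and boundedness of the marginals do not imply solvability. The uniform distribution on $\{x\in[0,1]^3:x_1+x_2+x_3=1\}$ has bounded pairwise marginals and is their only plan [10, Ex. 2.11]. We exclude such data by a Slater condition: $\mu$ is *strictly feasible* if some plan, possibly with a singular part, satisfies $\pi\ge\varepsilon\mathcal L$ for some $\varepsilon>0$. Any feasible family becomes strictly feasible when $\mu_e$ is replaced by $(1-\varepsilon)\mu_e+\varepsilon\mathcal L$.

We say that a class of functions *suffices* for a problem if the problem is solvable for every strictly feasible $\mu$ with all $\mu_e$ in that class. For trees, $L\log L$ suffices for (P). If $G$ contains a cycle, we prove the following.

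- $L^p$ suffices for (P$_q$) if and only if $p\ge\max\{\kappa,1+\Delta(q-1)\}$ (Theorem 4.3). For the triangle, strictly feasible marginals in $L^3$ thus have a plan in $L^2$. Just below $p=3$ they still have an integrable plan, but possibly none in any $L^q$ with $q>1$.
- $L\log^sL$ suffices for (P) if and only if the removal lemma for $G$ has a quasi-polynomial bound with exponent $s$ (Theorem 5.1).
- $L^\kappa$ suffices for (P), and $L\log^sL$ with $s<2$ does not (Theorem 5.2).

We do not identify the largest Orlicz space that suffices for (P). For the triangle, deciding whether $L\log^2L$ suffices is equivalent to deciding whether Behrend's construction gives the true order in the triangle removal lemma. Lowering the exponent $3$ would give that lemma a singly exponential bound.

**Related work.** The criterion of [5] has counterparts for quadratic regularization [14] and for other Young functions [13], all for two marginals without common variables. For general linear constraints, Csiszár [6] obtains an entropy minimizer once a feasible point of finite entropy is given. The existence of such a point is our subject. Graphs also appear in entropic transport in [11, 15], where they describe the cost and the prescribed marginals do not overlap.

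For overlapping marginals, Vorob'ev [18] showed that consistency implies feasibility exactly for acyclic patterns, and Kellerer [12] gave dual criteria for feasibility. The closest work is that of Gladkov, Kolesnikov, and Zimin [10]. They prove feasibility for nearly constant densities, and dual attainment when some plan is bounded above and below by multiples of a product measure. To our knowledge, the integrability thresholds above and their relation to the removal lemma are new.

We use several classical tools: conditionally independent gluing [18], separation as in [12], the graph removal lemma [16, 7, 17], and the Ruzsa–Szemerédi construction [16] from Behrend's sets [4], with its variants in [1, 9].

**Organization.** Section 2 collects these tools. Section 3 constructs plans from integrability of the marginals. Section 4 constructs marginals that force every plan to concentrate and settles (P$_q$). Section 5 treats (P), including marginals in any number of variables.

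## 2 Review of pairwise marginals and the removal lemma

Solvability depends on neither $c$ nor $\gamma$.

**Lemma 2.1.** *Problem* (P) *is solvable if and only if there is a plan in $L\log L$, and* (P$_q$) *is solvable if and only if there is a plan in $L^q$.*

*Proof.* The objectives are finite exactly on these plans. Their sublevel sets in $\Pi(\mu)$ are convex, uniformly integrable, and closed in $L^1$ by Fatou's lemma. They are therefore weakly compact, and a finite infimum is attained. ∎

Without a sign constraint, marginals can be matched linearly (cf. [10, Thm. 3.5]). For a signed measure $\sigma$ whose edge marginals have densities, consider the truncated Hoeffding decomposition

$$\Lambda\sigma=\sigma_\emptyset+\sum_{v\in V}(\sigma_v-\sigma_\emptyset)+\sum_{uv\in E}(\sigma_{uv}-\sigma_u-\sigma_v+\sigma_\emptyset).$$

Each bracket has integral zero in each of its variables. Hence

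$$\Lambda\sigma\simeq\sigma,\qquad \|\Lambda\sigma\|_\infty\le C\max_e\|\sigma_e\|_\infty. \tag{2.1}$$

Moreover, $\Lambda F=F$ whenever $F=\sum_ef^e(x_e)$. By regrouping the terms of $\Lambda F$, any such $F$ with continuous summands can be written with continuous summands satisfying

$$\sum_e\|f^e\|_1\le C_0\|F\|_1, \tag{2.2}$$

where $C_0\ge1$ depends only on $G$.

**Definition 2.2** (removal function). Let $[N]=\{1,\dots,N\}$. A *pattern* is a family of sets $A_e\subset[N]^e$, $e\in E$. A *copy* in it is a point $a\in[N]^V$ with $a_e\in A_e$ for all $e$. Copies $a,a'$ are *edge-disjoint* if $a_e\ne a'_e$ for all $e$. For $t\ge1$, put

$$\psi(t)=\psi_G(t)=\sup\log\frac{N^n}{\text{number of copies}},$$

where the supremum is over all $N$ and all patterns with at least $N^2/t$ pairwise edge-disjoint copies.

The function $\psi$ is nonnegative and nondecreasing.

**Theorem 2.3** (graph removal lemma, in the form [17, Cor. 1.14]). *For every $\eta>0$ there is $\delta>0$ with the following property. If a pattern has at most $\delta N^n$ copies, then all copies can be destroyed by deleting at most $\eta N^2$ elements from the sets $A_e$. In particular, $\psi(t)<\infty$ for all $t\geq 1$.*

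Up to constant factors in the argument, $\exp(-\psi(1/\eta))$ is the best possible $\delta$. For the triangle, the best upper bound on $\psi(t)$ that we know of is a tower of twos of height $O(\log t)$ [8].

For a lower bound we use Behrend's construction [4] in the following form [1]. For $r\ge2$ and $K\in\mathbb N$, there is $B\subset[K]$ such that

$$\#B\ge K\exp\bigl(-C_r\sqrt{\log K}\bigr)\quad\text{and}\quad b_1+\dots+b_r=rb_0\ \text{ has only constant solutions in }B. \tag{2.3}$$

**Lemma 2.4** (cf. [16, 1]). *If $G$ contains a cycle, there is $c_0>0$ such that $\psi(t)\ge c_0\log^2t$ for all large $t$.*

*Proof.* Label $V=\{0,\dots,n-1\}$ so that $0,1,\dots,r$ is a cycle. Take $B$ from (2.3) and $N=nK$. The points $(z+vb)_{v\in V}$ with $z\in[K]$ and $b\in B$ are pairwise edge-disjoint, because any two coordinates determine $z$ and $b$. Let $A_e$ consist of their projections to $e$.

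Any copy $a$ satisfies $a_i-a_{i-1}\in B$ for $1\le i\le r$, and $(a_r-a_0)/r\in B$. Thus $a_2-a_1=a_1-a_0$, and there are at most $N^{n-1}$ copies. It follows that $\psi(n^2\exp(C_r\sqrt{\log K}))\ge\log K$ for all $K$. Monotonicity gives the claim. ∎

We transfer $\psi$ to the cube. A *pattern set* is a set $T=\{x\in\Omega:x_e\in A_e\text{ for all }e\}$ with Borel sets $A_e\subset[0,1]^e$.

**Lemma 2.5.** *Let $t\ge1$.*

*(i) If $\sigma\ge0$ satisfies $\sigma_e\le1$ for all $e$, then every pattern set with $\sigma(T)>k/t$ has $\mathcal L(T)\ge\exp(-\psi(t))$.*

*(ii) Some pattern set with $\mathcal L(T)\le2\exp(-\psi(t))$ carries a probability measure $\rho$ with $\rho_e\le t$ for all $e$.*

*Proof.* (i) Changing $A_e$ on a set of area $\eta$ changes both $\sigma(T)$ and $\mathcal L(T)$ by at most $\eta$. We may therefore assume that all $A_e$ are unions of squares of a grid of mesh $1/N$, so that they define a pattern. Take a maximal family of edge-disjoint copies, of size $r$. Every copy agrees with one of these on some edge, so $\sigma(T)\le kr/N^2$. Hence $r\ge N^2/t$, and the definition of $\psi$ applies.

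(ii) Take a pattern that is within $\log 2$ of the supremum in Definition 2.2, and let $T$ be the union of the grid cubes of its copies. Let $\rho$ be uniform on the cubes of $r\ge N^2/t$ edge-disjoint copies. These cubes have disjoint projections to each edge, so $\rho_e\le N^2/r\le t$. ∎

## 3 Existence of plans in $L^q$

A strictly feasible family has a plan $\varepsilon\mathcal L+\sigma$ with $\sigma\ge0$. Our task is to replace $\sigma$ by a function $h\simeq\sigma$ with $h\ge-\varepsilon$. For $\sigma\ge0$ with absolutely continuous edge marginals, we choose finite Borel versions of their densities and put

$$M(x)=\max\Bigl\{1,\max_e\sigma_e(x_e)\Bigr\}.$$

The following lemma is the source of the exponent $\kappa$. Where a one-dimensional marginal is large, the linear formula $\Lambda$ may be very negative, and we glue conditionally independently instead. The moment condition limits the effect of this gluing on the other edges.

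**Lemma 3.1.** *Let $0<\theta\le1$, and suppose that $\int M^{\kappa-1}\,\mathrm d\sigma\le\theta^3$. Then there is an integrable $h\simeq\sigma$ with $h\ge-C\theta$ and the following properties.*

*(i) If all $\sigma_e\in L^p$, $1\le p<\infty$, then $h\in L^{1+(p-1)/\Delta}$.*

*(ii) If all $\sigma_e\le1$, then $h\le C\theta^{-\Delta}$.*

*Proof. Step 1: levels.* For $v\in V$, disintegrate $\sigma=\int_0^1\sigma^{v,\xi}\,\mathrm d\xi$, where $\sigma^{v,\xi}$ is a finite measure on $\{x_v=\xi\}$. Define the Borel function

$$\lambda_v(\xi)=\inf\{r\ge0:\sigma^{v,\xi}(M>r)\le\theta\}.$$

Then $\sigma^{v,\xi}(M>\lambda_v(\xi))\le\theta$. If $\lambda_v(\xi)>0$, then $\sigma^{v,\xi}(M\ge\lambda_v(\xi))\ge\theta$, and $\lambda_v(\xi)\ge1$ because $M\ge1$. Consequently,

$$\int_0^1\lambda_v\,\mathrm d\xi\le\int_0^1\lambda_v^{\kappa-1}\,\mathrm d\xi\le\frac1\theta\int M^{\kappa-1}\,\mathrm d\sigma\le\theta^2. \tag{3.1}$$

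*Step 2: splitting.* For $H\subset V$, let $\tau$ be the restriction of $\sigma$ to the set of $x$ with $\{v:M(x)\le\lambda_v(x_v)\}=H$. These $2^n$ measures sum to $\sigma$, so it is enough to construct a function $h\simeq\tau$ with the stated bounds for each of them.

If $v\notin H$, then $\tau_v\le\theta$ by the choice of $\lambda_v$. If $v\in H$ and $uv\in E$, then

$$\tau_{uv}\le\sigma_{uv}\mathbb 1_{\{\sigma_{uv}\le\lambda_v(x_v)\}}\le\lambda_v(x_v). \tag{3.2}$$

Integrating over $x_v$ gives $\tau_u\le\theta^2$. Let $S$ be the set of vertices in $H$ that have no neighbor in $H$. No edge has both endpoints in $S$, and we have shown that

$$\tau_u\le\theta\quad\text{for all }u\notin S. \tag{3.3}$$

Also $\tau_\emptyset\le\theta^3\le\theta$.

*Step 3: gluing.* For $v\in S$, put

$$g^v=(\tau_v+\theta)\prod_{e\ni v}\frac{\tau_e+\theta}{\tau_v+\theta}-\theta\ \ge-\theta.$$

For fixed $x_v$, each quotient is a probability density in the other variable of $e$. Hence $(g^v)_e=\tau_e$ whenever $v\in e$.

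We claim that $|(g^v)_e|\le4\theta$ for every edge $e=uw$ not containing $v$. If neither endpoint is adjacent to $v$, this marginal is $\tau_\emptyset$. If only $u$ is adjacent to $v$, it is $\tau_u$, and (3.3) applies. If both are adjacent to $v$, then $\kappa=3$ and

$$(g^v)_{uw}=\int_0^1\left[\frac{(\tau_{uv}+\theta)(\tau_{vw}+\theta)}{\tau_v+\theta}-\theta\right]\mathrm dx_v.$$

By (3.2), the integrand vanishes where $\lambda_v=0$ and lies in $[-\theta,4\lambda_v^2/\theta]$ elsewhere. The claim follows from (3.1).

Now set

$$g=\sum_{v\in S}g^v+\sum_{e'\cap S=\emptyset}\tau_{e'},\qquad h=g+\Lambda(\tau-g).$$

To each edge $e$ we assign the summand $g^v$ if $e\cap S=\{v\}$, and the summand $\tau_e$ if $e\cap S=\emptyset$. This summand has $e$-marginal $\tau_e$. The $e$-marginal of any other summand of $g$ is at most $4\theta$ in absolute value. For $g^v$ this is the claim, and for $\tau_{e'}$ the marginal is $\tau_{e\cap e'}\le\theta$. Thus $|(\tau-g)_e|\le C\theta$. By (2.1), $h\simeq\tau$ and $|h-g|\le C\theta$. In particular, $h\ge-C\theta$.

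*Step 4: integrability.* It remains to estimate $g^v$. Let $d\le\Delta$ be the degree of $v$. If all $\sigma_e\le1$, then $g^v\le2^d\theta^{1-d}$, which proves (ii). For (i), put $q=1+(p-1)/d$. Hölder's inequality gives

$$\int_0^1(\tau_{uv}+\theta)^q\,\mathrm dx_u\le(\tau_v+\theta)^{1-1/d}\Bigl(\int_0^1(\tau_{uv}+\theta)^p\,\mathrm dx_u\Bigr)^{1/d}.$$

We apply this for each neighbor $u$ of $v$ when integrating $(g^v+\theta)^q$. The resulting power of $\tau_v+\theta$ has exponent $-(d-1)(q-1)\in[1-p,0]$. A second application of Hölder's inequality, in $x_v$, yields

$$\int_\Omega(g^v+\theta)^q\,\mathrm dx\le\theta^{1-p}\prod_{e\ni v}\|\tau_e+\theta\|_p^{p/d}<\infty.$$

Since $q\ge1+(p-1)/\Delta$, this proves (i). ∎

For bounded marginals, the removal lemma takes the place of the smallness assumption.

**Proposition 3.2.** *There is $\beta\geq 1$, depending only on $G$, with the following property. If $t\ge2$, $\sigma\ge0$, and all $\sigma_e\le1$, then there is $h\simeq\sigma$ with*

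$$-1/t\le h\le t^\beta\exp\psi(t^\beta).$$

*Proof.* Let $0<\theta\le1$ and $K=C\theta^{-\Delta}\exp\psi(C\theta^{-4k-3})$. We first show that, for suitable constants,

$$\int F\,\mathrm d\sigma\le K\int F^+\,\mathrm dx+C\theta\|F\|_1 \tag{3.4}$$

whenever $F=\sum_ef^e(x_e)$ has continuous summands. We may assume $\|F\|_1=1$ and, by (2.2), $\sum_e\|f^e\|_1\le C_0$. Let $\sigma'$ be the restriction of $\sigma$ to $\{F>2\theta\}$.

If $\sigma'(\Omega)\le\theta^3$, Lemma 3.1 provides $h'\simeq\sigma'$ with $-C\theta\le h'\le C\theta^{-\Delta}$. Since $\sigma(\Omega)\le1$,

$$\int F\,\mathrm d\sigma\le2\theta+\int Fh'\,\mathrm dx\le C\theta^{-\Delta}\int F^+\,\mathrm dx+C\theta.$$

Suppose instead that $\sigma'(\Omega)>\theta^3$, and put $R=2C_0\theta^{-3}$. By Markov's inequality, $\sigma(\max_e|f^e|>R)\le\theta^3/2$. Cover $[-R,R]$ by at most $C\theta^{-4}$ intervals of length $\theta/k$. For some choice of intervals $J_e$ from this cover, the pattern set

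$$T=\{x:f^e(x_e)\in J_e\text{ for all }e\}$$

satisfies $\sigma'(T)\ge\theta^{4k+3}/C$. The set $T$ meets $\{F>2\theta\}$, and $F$ oscillates by at most $\theta$ on it. Thus $F>\theta$ on $T$, and Lemma 2.5(i) gives

$$\int F^+\,\mathrm dx\ge\theta\exp\bigl(-\psi(C\theta^{-4k-3})\bigr).$$

Since $\int F\,\mathrm d\sigma\le C_0$, inequality (3.4) holds in this case as well.

The families $(h_e)_e$ of marginals of functions with $-C\theta\le h\le K+C\theta$ form a convex, weak-$*$ compact set of tuples of measures. Its support function at $(f^e)_e$ is the right-hand side of (3.4). By the Hahn–Banach theorem, the set contains $(\sigma_e)_e$. Finally, take $\theta=1/(Ct)$ and $\beta$ large enough. ∎

Applying this to each dyadic level of $M$ gives an entropy estimate.

**Corollary 3.3.** *Suppose that all $\mu_e\in L^1$ and that $\varepsilon\mathcal L+\sigma$ is a plan with $\varepsilon>0$ and $\sigma\ge0$. Put $m_j=\sigma(2^{j-1}\le M<2^j)$. Then there is a plan $\pi\in L^1$ with*

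$$\int\pi\log^+\pi\,\mathrm dx\le C_\varepsilon\sum_{j\ge1}(m_j+2^{-j})\Bigl(j+\psi\bigl((4^j/\varepsilon)^\beta\bigr)\Bigr), \tag{3.5}$$

*where the right-hand side may be infinite.*

*Proof.* The restriction $\sigma^j$ of $\sigma$ to $\{2^{j-1}\le M<2^j\}$ has edge marginals at most $2^j$. Apply Proposition 3.2 to $2^{-j}\sigma^j$ with $t_j=4^j/\varepsilon$, multiply the result by $2^j$, and add $\varepsilon2^{-j}$. This gives

$$\pi^j\simeq\sigma^j+\varepsilon2^{-j}\mathcal L,\qquad 0\le\pi^j\le2^{j+1}t_j^\beta\exp\psi(t_j^\beta).$$

Then $\pi=\sum_j\pi^j$ is an integrable plan. Convexity with the weights $2^{-j}$ gives $\pi\log^+\pi\le\sum_j\pi^j\log^+(2^j\pi^j)$. Since $\int\pi^j\,\mathrm dx=m_j+\varepsilon2^{-j}$, the estimate follows. ∎

**Theorem 3.4** (existence). *Let $\mu$ be strictly feasible. If all $\mu_e\in L^1$, there is a plan in $L^1$. If all $\mu_e\in L^p$ with $\kappa\le p\le\infty$, there is a plan in $L^{1+(p-1)/\Delta}$.*

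*Proof.* The first statement is contained in Corollary 3.3. Let $\varepsilon\mathcal L+\sigma$ be a plan with $\sigma\ge0$. For $p=\infty$, apply Proposition 3.2 to a multiple of $\sigma$. For $\kappa\le p<\infty$, we have

$$\int M^{\kappa-1}\,\mathrm d\sigma\le1+\sum_e\|\sigma_e\|_\kappa^\kappa<\infty.$$

Choose $\theta$ so that $C\theta\le\varepsilon/2$ in Lemma 3.1, and then $R\geq 1$ so that $\int_{\{M>R\}}M^{\kappa-1}\,\mathrm d\sigma\le\theta^3$. Restricting a measure can only decrease its function $M$. Lemma 3.1 therefore replaces $\sigma|_{\{M>R\}}$ by a function $h'\ge-\varepsilon/2$ in $L^{1+(p-1)/\Delta}$.

The measure $\sigma|_{\{M\le R\}}$ has edge marginals at most $R$. After scaling, Proposition 3.2 with $t=2R/\varepsilon$ replaces it by a bounded function $h''\ge-\varepsilon/2$. The required plan is $\varepsilon+h'+h''$. ∎

## 4 Nonexistence and the critical exponent

Our counterexamples are the marginals of $\mathcal L+\sum_j\sigma^j$, where the $\sigma^j$ live on small, separated sets. After division by the total mass they are strictly feasible. We omit this normalization, which does not affect integrability.

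The next lemma gives a condition under which every plan must keep half of the mass of each $\sigma^j$ in place. It holds for any family $E$ of subsets of $V$.

**Lemma 4.1.** *Let $e_1,\dots,e_r\in E$ and $v_0\in e_1$, and suppose that all the sets*

$$U_i=e_i\cap(\{v_0\}\cup e_1\cup\dots\cup e_{i-1})$$

*are nonempty. For each $v\in\bigcup_ie_i$, let $I_v^1,I_v^2,\dots$ be disjoint intervals in $[0,1]$. Let $A_i^j\subset\prod_{v\in e_i}I_v^j$ be Borel sets, and let $\sigma^j\ge0$ be a measure of mass $m_j$ on*

$$T_j=\{x\in\Omega:x_{e_i}\in A_i^j\text{ for }i=1,\dots,r\}.$$

*Assume that $\sum_jm_j<\infty$ and*

$$\prod_{v\in U_i}|I_v^j|\le\frac{m_j}{2r}\quad\text{for all }i,j. \tag{4.1}$$

*Then every $\pi\ge0$ with $\pi\simeq\mathcal L+\sum_j\sigma^j$ satisfies $\pi(T_j)\ge m_j/2$ for all $j$. If $\pi$ has a density, then*

$$\|\pi\|_q^q\ge\sup_j\Bigl(\frac{m_j}2\Bigr)^q\mathcal L(T_j)^{1-q},\qquad \int\pi\log^+\pi\,\mathrm dx\ge\sum_j\frac{m_j}2\log^+\frac{m_j}{2\mathcal L(T_j)}. \tag{4.2}$$

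*Proof.* The marginal constraints give $\pi(x_{v_0}\in I_{v_0}^j)\ge m_j$. Suppose that $x_{v_0}\in I_{v_0}^j$ but $x\notin T_j$, and let $i$ be the first index with $x_{e_i}\notin A_i^j$. Then $x$ belongs to

$$Z_i=\{x:x_v\in I_v^j\text{ for all }v\in U_i,\ x_{e_i}\notin A_i^j\}.$$

This set depends only on $x_{e_i}$. It is disjoint from $T_j$ by definition, and from every other $T_l$ because $U_i\ne\emptyset$. Hence $\pi(Z_i)=\mathcal L(Z_i)\le m_j/(2r)$. Summing over $i$ proves the first claim. Jensen's inequality on the disjoint sets $T_j$ gives (4.2). ∎

Since $\|\sigma^j_e\|_1=m_j$, bounds $\sigma_e^j\le D_j$ imply that the marginals lie in $L^p$ whenever

$$\sum_j(m_jD_j^{p-1})^{1/p}<\infty. \tag{4.3}$$

If $e_1,\dots,e_r$ exhaust $E$, the functions $\sigma_e^j$ live on disjoint sets for different $j$. The marginals then lie in $L\log^sL$ whenever

$$\sum_jm_j(\log^+D_j)^s<\infty. \tag{4.4}$$

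We now take for $T_j$ the pattern sets of Lemma 2.5(ii), rescaled in one of two ways.

**Lemma 4.2.** *Let $G'$ be a connected induced subgraph of $G$ with at least one edge, and let $\ell\in\{2,3\}$. If $\ell=3$, assume that some vertex of $G'$ is adjacent to all its other vertices. Let $t_j\ge1$ and $m_j>0$ with $\sum_j\sqrt{m_j}\le1$. Then the hypotheses of Lemma 4.1 can be met, with $e_1,\dots,e_r$ the edges of $G'$, in such a way that*

$$\mathcal L(T_j)\le2\exp(-\psi_{G'}(t_j)),\qquad \sigma_e^j\le D_j:=Ct_jm_j^{-1/(\ell-1)}\quad\text{for all }e\in E.$$

*Proof.* For $\ell=2$, order the edges so that each one after the first meets an earlier one, and give all intervals $I^j_v$ the length $m_j/(2r)$.

For $\ell=3$, let $v_0$ be adjacent to all other vertices of $G'$, and list the edges at $v_0$ first. Then $U_i=\{v_0\}$ for these edges and $U_i=e_i$ for the rest. Take $|I_{v_0}^j|=m_j/(2r)$, and $|I_v^j|=\sqrt{m_j/(2r)}$ for $v\ne v_0$.

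In both cases the intervals fit disjointly into $[0,1]$, and (4.1) holds. Take $T$ and $\rho$ from Lemma 2.5(ii) for $G'$ and $t_j$, and rescale each coordinate affinely onto $I_v^j$. Multiply the measure by $m_j$ and take its product with Lebesgue measure in the remaining variables. This defines $T_j$ and $\sigma^j$.

For an edge $uv$ of $G'$, we have $\sigma_{uv}^j\le m_jt_j/(|I_u^j||I_v^j|)\le D_j$. Any other edge has at most one endpoint in $G'$, and its marginal is at most $2rt_j\le D_j$. ∎

**Theorem 4.3** (critical exponent). *Let $G$ contain a cycle, and let $1\le p<\infty$ and $1<q<\infty$. Then $L^p$ suffices for* (P$_q$) *if and only if*

$$p\ge\max\{\kappa,\ 1+\Delta(q-1)\}.$$

*Moreover, there is a strictly feasible family that lies in $L^p$ for every $p<\kappa$ and has no plan in any $L^q$ with $q>1$.*

*Proof.* Sufficiency follows from Theorem 3.4 and Lemma 2.1.

For the last statement, apply Lemma 4.2 with $\ell=\kappa$. Take $G'$ to be a triangle if $\kappa=3$, and $G'=G$ otherwise. Let $t_j=\exp(j^2)$ and $m_j=\exp(-2j^3)$. Then

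$$m_jD_j^{p-1}=(Ct_j)^{p-1}m_j^{(\kappa-p)/(\kappa-1)}, \tag{4.5}$$

so (4.3) holds for every $p<\kappa$. By Lemma 2.4, $\mathcal L(T_j)\le2\exp(-c_0j^4)$ for large $j$. The supremum in (4.2) is therefore infinite for every $q>1$.

It remains to exclude $\kappa\le p<1+\Delta(q-1)$. Choose $a$ with $p-1<a<\Delta(q-1)$, so that $a>1$. Let $v_0$ have degree $\Delta$, and apply Lemma 4.1 to the edges at $v_0$ with

$$m_j=2^{-aj},\qquad |I_{v_0}^j|=\frac{m_j}{2\Delta},\qquad |I_u^j|=2^{-j}\ \text{ for the neighbors }u\text{ of }v_0.$$

Let the $A_i^j$ be the full rectangles, and let $\sigma^j$ be uniform on the box $T_j$. Its marginals are at most $2\Delta\,2^j$ on the edges at $v_0$, and at most $m_j4^j\le2^j$ on all other edges. Thus (4.3) holds because $a>p-1$. On the other hand, $\mathcal L(T_j)\le m_j2^{-\Delta j}$, and (4.2) gives

$$\|\pi\|_q^q\ge2^{-q}\sup_j2^{(\Delta(q-1)-a)j}=\infty.\qquad∎$$

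## 5 Existence of plans in $L\log L$

For the entropy, the upper bound (3.5) and the lower bound (4.2) match on the scale $L\log^sL$.

**Theorem 5.1** (equivalence with the removal lemma). *Let $s\ge1$. Then $L\log^sL$ suffices for* (P) *if and only if $\psi(t)=O(\log^st)$ as $t\to\infty$.*

*Proof.* Suppose that $\psi(t)=O(\log^st)$, and let $\mu$ be strictly feasible with all $\mu_e\in L\log^sL$. The right-hand side of (3.5) is bounded by a multiple of $\sum_j(m_j+2^{-j})j^s$. This is finite, since

$$\sum_jm_jj^s\le\int(1+\log_2M)^s\,\mathrm d\sigma\le\sum_e\int\sigma_e(1+\log_2^+\sigma_e)^s\,\mathrm dx_e<\infty.$$

Hence (P) is solvable by Lemma 2.1.

Conversely, suppose that $t_j\to\infty$ and that $\psi_j=\psi(t_j)$ satisfies $\psi_j/\log^st_j\to\infty$. Put $m_j=1/\psi_j$, and let $D_j=Ct_j\psi_j$ be the bound of Lemma 4.2 for $G'=G$ and $\ell=2$. Then $m_j\to0$ and $m_j\log^sD_j\to0$. Along a subsequence, $\sum_j\sqrt{m_j}\le1$ and (4.4) holds, so the lemma gives strictly feasible marginals in $L\log^sL$. The $j$th term of the series in (4.2) is at least

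$$\frac{\psi_j-\log(4\psi_j)}{2\psi_j}\longrightarrow\frac12. \tag{5.1}$$

No plan has finite entropy. ∎

**Theorem 5.2.** *Let $G$ contain a cycle.*

*(i) $L^\kappa$ suffices for* (P).

*(ii) There is a strictly feasible family that lies in $L\log^sL$ for every $1\le s<2$ and for which* (P) *is not solvable.*

*(iii) Suppose that $G$ is triangle-free or has a vertex adjacent to all others. If $L^p$ suffices for* (P) *for some $1<p<\kappa$, then $\psi(t)=O(t^\alpha)$ with $\alpha=(\kappa-1)(p-1)/(\kappa-p)$.*

*Proof.* (i) follows from Theorem 3.4, because $L^q\subset L\log L$ for $q>1$.

(ii) Apply Lemma 4.2 with $G'=G$, $\ell=2$, $t_j=\exp(2^j)$, and $m_j=4^{-j}$. Then $\log D_j\le C2^j$, so (4.4) holds for $s<2$. Lemma 2.4 gives $\mathcal L(T_j)\le2\exp(-c_04^j)$ for large $j$. The terms of the series in (4.2) thus have limit inferior at least $c_0/2$.

(iii) Otherwise there are $t_j\to\infty$ with $\psi_j/t_j^\alpha\to\infty$, where $\psi_j=\psi(t_j)$. Take $G'=G$, $\ell=\kappa$, and $m_j=1/\psi_j$. By (4.5),

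$$m_jD_j^{p-1}=C^{p-1}(t_j^\alpha/\psi_j)^{(\kappa-p)/(\kappa-1)}\longrightarrow0.$$

Along a subsequence, Lemma 4.2 applies and (4.3) holds. The resulting marginals lie in $L^p$, and by (5.1) they have no plan of finite entropy. ∎

We finally return to the criterion of [5]. Let $E$ now be any family of nonempty sets covering $V$. Plans, strict feasibility, and (P) are defined as before. The family is *acyclic* if it has an ordering $e_1,\dots,e_k$ in which each set

$$S_i=e_i\cap(e_1\cup\dots\cup e_{i-1}),\qquad i\ge2,$$

is contained in one earlier member. Call two vertices adjacent if they lie in a common member of $E$. By [3], $E$ is acyclic if and only if this adjacency graph has no chordless cycle of length at least four and each of its cliques lies in a member of $E$.

**Theorem 5.3.** *The following statements are equivalent.*

*(i) $E$ is acyclic.*

*(ii) Whenever $\Pi(\mu)\ne\emptyset$, problem* (P) *is solvable if and only if all $\mu_e\in L\log L$.*

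*(iii) $L\log L$ suffices for* (P).

*Proof.* (i)⇒(ii). Marginals of a density in $L\log L$ lie in $L\log L$ by Jensen's inequality. Conversely, let all $\mu_e\in L\log L$, and let $\mu_{S_i}$ be the $S_i$-marginal of $\mu_{e_i}$, with $S_1=\emptyset$. Feasibility makes the marginals consistent, so successive gluing gives the plan $\pi=\prod_i\mu_{e_i}/\mu_{S_i}$, where $0/0=0$. Its logarithm is $\sum_i(\log\mu_{e_i}-\log\mu_{S_i})$ almost everywhere with respect to $\pi$, and every term is $\pi$-integrable.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose that $E$ is not acyclic. As in [2], we reduce to two obstructions. Let $W$ be the vertex set of a chordless cycle of length at least four, or a minimal clique contained in no member of $E$. In the first case, the maximal sets among the $e\cap W$ are the edges of the cycle. In the second, $\#W\ge3$ and they are the sets $W\setminus\{v\}$, $v\in W$.

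It is enough to find a counterexample for this smaller family on $[0,1]^W$. Indeed, multiplying a plan $\pi\ge\varepsilon\mathcal L$ of such an example by Lebesgue measure in the other variables gives strictly feasible marginals for $E$ in $L\log L$. A plan of finite entropy for them would project to one on $[0,1]^W$.

The cycle is covered by Theorem 5.2(ii). In the second case, write $W=[r]$ and $e_i=W\setminus\{i\}$. We encode progressions as simplices, as in [9]. Take $B\subset[K]$ from (2.3) for the equation $b_1+b_2=2b_0$, and put $N=2K$. This equation then has only constant solutions in $B$ modulo $N$. On $\mathbb Z_N^r$, the form

$$L_i(a)=\sum_{v=1}^r(v-i)a_v$$

depends only on $a_{e_i}$, and $L_i-L_{i+1}=\sum_va_v$. Since $r\ge3$, it follows that

$$T:=\{a:L_i(a)\in B\text{ for all }i\}=\Bigl\{a:\sum_va_v=0,\ L_1(a)\in B\Bigr\}.$$

This set has $N^{r-2}\#B$ elements, and each projection $a\mapsto a_{e_i}$ is injective on it. The corresponding union of grid cubes therefore has volume at most $1/N$, and its uniform distribution has $e_i$-marginals at most $N/\#B$.

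Now take $K=\lceil\exp(4^j)\rceil$ and $m_j=4^{-j}$, and rescale to disjoint intervals of length $m_j/(2r)$ as in Lemma 4.2. Lemma 4.1 applies with $v_0=r$, and we have $\log D_j=O(2^j)$ and $\mathcal L(T_j)\le\exp(-4^j)$. The marginals lie in $L\log L$ by (4.4), while the series in (4.2) diverges. ∎

## 6 Conclusion

Finite entropy of feasible marginals characterizes solvability of the entropic problem exactly when their overlaps are acyclic. For strictly feasible pairwise marginals on a graph with a cycle, plans in $L^q$ with $q>1$ are guaranteed only from the exponent $\kappa\in\{2,3\}$ onward. For the entropy, the same exponent is sufficient, and sufficiency of $L\log^sL$ is equivalent to a quantitative removal lemma.

Two questions remain. We do not know whether Theorem 5.2(iii) has a converse, that is, whether a singly exponential removal bound makes some $L^p$ with $p<\kappa$ suffice for (P). It is also open which exponent replaces $\kappa$ for marginals in three or more variables.
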